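# Estimating the effect of joint interventions without a causal ordering: how many regressions are needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean response to a joint intervention on $k$ variables in a causal DAG model without hidden variables, when the parents of the intervention nodes are known but their causal ordering is not. Nandy, Maathuis and Richardson gave regression methods for this problem in linear models. We remove linearity and determine the cost of doing so. Under positivity, an alternating sum of iterated regressions equals the mean response, whatever the ordering. It uses $2^k-1$ regressions and has a doubly robust version for discrete treatments.

We prove matching lower bounds for binary treatments with one separate parent each, in a model without smoothness or faithfulness assumptions. A procedure receives $n$ observations and propensity scores of accuracy $\eta$. It may make $N$ adaptive calls to a black-box regression routine, whose accuracy on outcome regressions is $\varepsilon\ge n^{-1/2}$. For fixed $k$ and overlap, the minimax error has order $n^{-1/2}+\varepsilon\eta+\eta^{w}$. Here $w$ is the least integer with $\binom k1+\dots+\binom kw>N$, and the last term is absent if $N\ge 2^k-1$. In this model, double robustness therefore takes exactly $2^k-1$ regressions, against $k$ when the ordering is known. Given a partial ordering, the exact count is its number of nonempty antichains.

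## 1. Introduction

The effect of a single intervention can be computed by one regression once the parents of the intervention node are known. This holds in nonparametric as well as linear models [4]. Joint interventions are harder, because a parent of one intervention node may be affected by another.

Nandy, Maathuis and Richardson [10] studied joint interventions under the OPIN assumption (only parents of intervention nodes). Under this assumption the parent sets are given, but the rest of the directed acyclic graph (DAG) is unknown, including the order of the intervention nodes. They showed that covariate adjustment can fail, and developed two methods for linear structural equation models (SEMs), called RRC and MCD. RRC uses just $k$ sets of predictors. Beyond linear and nonparanormal models, the one OPIN method they consider is inverse probability weighting (IPW) [12], which relies entirely on the propensity scores.

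In this paper, we ask how far regression methods can be taken under the OPIN assumption. With a known ordering, the g-formula [11] can be evaluated by $k$ successive regressions, and these can be combined with weights to give doubly robust estimators [3, 9, 14]. We show that both constructions have versions that need no ordering (Section 3). These versions use $2^k-1$ regressions.

Our main result is that, with black-box regressions, none of these can be spared, even if the regressions are chosen adaptively after seeing the data (Section 4). For binary treatments with one separate parent each, we find the minimax error for every number of regressions and every partial ordering. We also show that the additional regressions carry necessary information. If the correct ordering is unknown and only its regressions are guaranteed to be right, then no method improves on the order of the bias of IPW.

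Later work on joint effects has improved efficiency when the graph or its equivalence class is given, in linear [5, 6] and nonparametric models [15]. The order-free estimators of Wei [18] also take the graph as input. The closest lower bounds are those of the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman [2]. In that framework, Jin and Syrgkanis [7] obtained the rate $n^{-1/2}+\varepsilon\eta$ for a single treatment. The new part of our rate is the term $\eta^w$, which ties the attainable robustness to the number of regressions.

Our proofs borrow several ideas. Hiding a confounder in the fine structure of a covariate is in the spirit of Robins and Ritov [13] and Shah and Peters [16]. Counting calls to an approximate oracle follows Kearns [8], and one construction uses Shamir's secret sharing [17]. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Graph and order terminology

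Let $X=(X_1,\dots,X_p)$ have density $f(x)=\prod_j f(x_j\mid \mathbf{pa}_j)$ with respect to a product measure, where the parent sets come from a causal DAG $\mathcal G$. The intervention variables, or treatments, are $A_i=X_i$ for $i\in[k]=\{1,\dots,k\}$. The response is $Y=X_p$, with $p>k$. Let $L_i$ consist of the parents of $A_i$ that are not treatments, and let $L_S=\bigcup_{i\in S}L_i$.

Knowledge about the ordering is described by a partial order $\preceq$ on $[k]$. We require that $j\prec i$ whenever $A_j$ is a parent of $A_i$, and that some causal ordering of $\mathcal G$ lists the treatments in a linear extension of $\preceq$. Under OPIN alone, $\preceq$ is generated by the parent relations. If no treatment is a parent of another, this is the *trivial* order, in which no two distinct elements are comparable.

A set $S\subseteq[k]$ is an *ideal* if $j\preceq i\in S$ implies $j\in S$. An *antichain* is a set of pairwise incomparable elements. Let $\mathcal I$ be the collection of nonempty ideals and let $K=|\mathcal I|$. Then $K=k$ for a total order and $K=2^k-1$ for the trivial order.

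We write $\partial U$ for the set of maximal elements of $U$, and $U^\circ=U\setminus\partial U$. The smallest ideal containing $B$ is denoted by ${\downarrow}B$. The maps $U\mapsto\partial U$ and $B\mapsto{\downarrow}B$ are inverse bijections between ideals and antichains.

### 2.2. Causal effects and regressions

Fix intervention values $a_1,\dots,a_k$. For an ideal $S$, let $P_S$, $f_S$ and $\mathrm E_S$ denote the distribution, density and expectation under $do(A_S=a_S)$, as given by the truncated factorization formula. Thus $\mathrm E_\emptyset=\mathrm E$. Our target is
$$\psi=\mathrm E_{[k]}[Y]=\mathrm E[Y\mid do(a_1,\dots,a_k)].$$
In a linear SEM, its gradient in $a$ is the total joint effect of [10].

The *propensity score* $\pi_i(L_i)$ is $f(a_i\mid\mathbf{pa}_i)$, with any treatments among the parents set to their intervention values. We assume positivity, that is, $\pi_i>0$. On $\{x_S=a_S\}$ we have
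$$f(x)=f_S(x)\prod_{i\in S}\pi_i(l_i).\tag{2.1}$$

For a function $V$ of $X$, define the regression
$$T_SV=\mathrm E[V\mid A_S=a_S,\,L_S].$$
This is a function of $L_S$, computed from $f$ and set to zero where the conditioning density vanishes. The product in (2.1) depends only on $l_S$, so $T_SV$ is also the conditional expectation of $V$ given $L_S$ under $P_S$. Hence
$$\mathrm E_S[T_SV]=\mathrm E_S[V].\tag{2.2}$$

We take $Y$ and all fitted functions to be bounded. In Section 3.1 it suffices that they are integrable under every $P_S$, which covers Gaussian linear SEMs.

## 3. Joint interventions when we do not know the order of the intervention nodes

### 3.1. An order-free g-formula

We first consider two treatments.

**Theorem 3.1.** (Oracle version for $k=2$) *Assume positivity, and suppose that neither treatment is a parent of the other. Let $h=T_{\{1,2\}}Y$. Then, for either causal ordering,*
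$$\psi=\mathrm E[T_{\{1\}}h]+\mathrm E[T_{\{2\}}h]-\mathrm E[h].$$

The first two terms are the g-formulas for the two possible orderings. The third is ordinary adjustment for all parents. The g-formula for the wrong ordering equals the third term, so the two cancel.

**Example 1.** Take the SEM in Example 1 of [10], with Gaussian errors. There $L_1=X_5$, $L_2=(X_3,X_4)$, $X_3\leftarrow1.1X_1+\epsilon_3$ and $Y\leftarrow0.4X_2+0.9X_3+\epsilon_6$. No single adjustment set gives the joint effect [10, Example 2]. We find
$$h=0.4a_2+0.9X_3,\qquad T_{\{1\}}h=0.99a_1+0.4a_2,\qquad T_{\{2\}}h=h.$$
Theorem 3.1 returns the correct value $0.99a_1+0.4a_2$.

The general case rests on the following consequence of acyclicity.

**Lemma 3.1.** (Cancellation) *For every $U\in\mathcal I$ and every function $h$ of $L_U$,*
$$\sum_{S:\,U^\circ\subseteq S\subseteq U}(-1)^{|U\setminus S|}\,\mathrm E_S[h]=0 .$$

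For the trivial order, this is a classical analogue of the linear constraints on process matrices in quantum theory [1].

Given functions $h_U$ of $L_U$ for $U\in\mathcal I$, put $y_{[k]}=Y$. For every other ideal $S$, including the empty one, put
$$y_S=\sum_{U\in\mathcal I:\,U^\circ\subseteq S\subsetneq U}(-1)^{|U\setminus S|+1}h_U .$$

**Theorem 3.2.** (Oracle version for general $k$) *Under positivity, for any functions $h_U$,*
$$\mathrm E[y_\emptyset]-\psi=\sum_{S\in\mathcal I}\mathrm E_S[h_S-T_Sy_S].\tag{3.1}$$
*In particular, if $h_S=T_Sy_S$ is computed recursively, from larger ideals to smaller ones, then $\psi=\mathrm E[y_\emptyset]$.*

The recursion uses $K$ regressions and no propensity scores. For a total order it is the usual sequential regression. For the trivial order it expands to
$$\psi=\sum_{r=1}^k(-1)^{k-r}\sum_{\emptyset\ne S_1\subsetneq\dots\subsetneq S_r=[k]}\mathrm E[T_{S_1}\cdots T_{S_r}Y].$$

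**Remark 3.1.** Equation (2.1) and Lemma 3.1 are preserved by finite mixtures of DAG models that share $\preceq$, the parent sets of the treatments and the treatment mechanisms. Theorem 3.2 therefore also holds when the ordering differs between unobserved subpopulations.

### 3.2. Combining regressions with weights

Now let the treatments be discrete, and let $\tilde\pi_i(L_i)$ be working propensity scores. Assume that $\pi_i$ and $\tilde\pi_i$ are bounded away from zero. Put
$$D_i=1\{A_i=a_i\}/\pi_i,\qquad \tilde D_i=1\{A_i=a_i\}/\tilde\pi_i,$$
and write $D_S$ and $\tilde D_S$ for products over $S$. By (2.1), $\mathrm E_S[V]=\mathrm E[D_SV]$ for every ideal $S$.

Suppose that we fit regressions only for the ideals in a family $\mathcal F\subseteq\mathcal I$, and set $h_U=0$ for $U\notin\mathcal F$. For each ideal $S$, define
$$V_S=\tilde D_{[k]\setminus S}\,Y-\sum_{U\in\mathcal F:\,U\supsetneq S}h_U\,\tilde D_{U^\circ\setminus S}\prod_{i\in\partial U\setminus S}(\tilde D_i-1).\tag{3.2}$$

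**Definition 3.1.** (Sample version) For $U\in\mathcal F$, in order of decreasing size, let $h_U$ be an estimate of $T_UV_U$. The estimator $\hat\psi_{\mathcal F}$ is the average of $V_\emptyset$ over a sample independent of these fits and of $\tilde\pi$.

Taking $\mathcal F=\emptyset$ gives IPW. For a total order and $\mathcal F=\mathcal I$, we recover the sequentially doubly robust transformation studied in [9, 14].

**Theorem 3.3.** (Exact bias) *In the setting of this subsection, for every $\mathcal F$ and all fixed functions $h_U$,*
$$\psi-\mathrm E[V_\emptyset]=\sum_{U\in\mathcal I}\mathrm E\Big[(T_UV_U-h_U)\,D_{U^\circ}\prod_{i\in\partial U}(D_i-\tilde D_i)\Big].\tag{3.3}$$

Thus $\hat\psi_{\mathcal I}$ is doubly robust: it is unbiased if all regressions or all propensity scores are correct. Omitting an ideal $U$ leaves a term containing the product of $|\partial U|$ propensity errors. We show next that, in the worst case, no other procedure avoids this loss.

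## 4. Lower bounds on the number of regressions

### 4.1. Estimation with black-box regressions

Throughout this section, $X=(L_1,\dots,L_k,A_1,\dots,A_k,Y)$, and the real-valued variable $L_i$ is the only parent of $A_i$. We take $A_i\in\{-1,1\}$, $a_i=1$, $|Y|\le1$ and $\pi_i\ge\delta$, where $0<\delta\le1/4$. The model contains all such distributions that factorize according to a DAG compatible with $\preceq$. Neither smoothness nor faithfulness is assumed.

**Definition 4.1.** (Regression oracle) A *request* $(g,W)$ consists of a function $g(X)$ with values in $[-1,1]$ and a subset $W$ of the variables. It is a *treatment request* if $g$ depends on some $A_i$ with $L_i\in W$ and $A_i\notin W$. Otherwise it is an *outcome request*.

An *oracle* is a fixed rule that answers each request with a function of $X_W$. Almost surely, the answer is within $\varepsilon$ of $\mathrm E[g\mid X_W]$ for an outcome request, and within $\varepsilon+\eta$ for a treatment request.

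The two tolerances allow a treatment to be harder to predict from its parent than other quantities are. This is the situation in which outcome regression can improve on IPW.

A *procedure* receives $n$ i.i.d. observations and fixed functions $\tilde\pi_i$ with values in $[\delta,1]$, where $|\tilde\pi_i-\pi_i|\le\eta$ almost surely. It makes at most $N$ requests and returns an estimate $\hat\psi$. Each request may depend on the data, on earlier answers and on internal randomness. All other computation is unrestricted. The minimax error is
$$\mathcal R=\inf\,\sup\,\mathrm E|\hat\psi-\psi|.$$
The infimum is over procedures, and the supremum is over distributions, working propensity scores and oracles that satisfy the conditions above.

### 4.2. The minimax error

Let $w_1\le\dots\le w_K$ be the sizes of the nonempty antichains of $\preceq$, listed with multiplicity.

**Theorem 4.1.** (Minimax error with $N$ regressions) *In the setting of Section 4.1, for every partial order and all $n\ge1$, $N\ge0$, $n^{-1/2}\le\varepsilon\le1$ and $0\le\eta\le1$,*
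$$\mathcal R\asymp\begin{cases}n^{-1/2}+\varepsilon\eta+\eta^{w_{N+1}}&\text{if }N<K,\\[2pt] n^{-1/2}+\varepsilon\eta&\text{if }N\ge K.\end{cases}$$
*The constants depend only on $k$ and $\delta$. The rate is attained by $\hat\psi_{\mathcal F}$, where $\mathcal F$ consists of the $\min(N,K)$ nonempty ideals with the fewest maximal elements.*

The following corollary is immediate.

**Corollary 4.1.** (Exact numbers of regressions) *In the setting of Theorem 4.1, fix $k$, $\delta$, $\preceq$ and $N$, and let $n\to\infty$.*

1. *If $\eta>0$ is fixed and $\varepsilon\to0$, then $\mathcal R\to0$ if and only if $N\ge K$.*
2. *If $\eta=n^{-\beta}$ with $\beta>0$ and $\varepsilon\eta=O(n^{-1/2})$, then $\mathcal R=O(n^{-1/2})$ if and only if $N$ is at least the number of nonempty antichains of size less than $1/(2\beta)$.*

The second part gives the following requirements for the parametric rate.

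| Propensity error $n^{-\beta}$ | Total order | Trivial order |
|---|---|---|
| $\beta\ge1/2$ | $0$ | $0$ |
| $1/4\le\beta<1/2$ | $k$ | $k$ |
| $1/6\le\beta<1/4$ | $k$ | $k+\binom k2$ |
| $0<\beta<1/(2k)$ | $k$ | $2^k-1$ |

To prove the lower bound, we perturb one reference distribution in a different way for each antichain $B$. The perturbation changes $\psi$ by order $\eta^{|B|}$ and cannot be detected from the sample. A regression misses it if the predictors omit some $L_i$ with $i\in B$, because the perturbation then averages out. A regression also misses it if the predictors include some $L_j$ with $j\notin{\downarrow}B$, because the perturbed quantity is then held fixed. Hence each regression examines at most one antichain.

The constants in Theorem 4.1 deteriorate quickly with $k$. The next result shows that the exponential cost is already present when the overlap and the desired error are polynomial in $1/k$. We write $\eta=\infty$ when the working propensity scores and treatment requests carry no guarantee.

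**Theorem 4.2.** (Separation at polynomial accuracy) *In the setting of Section 4.1, let $k\ge2$, $\delta=1/(4k)$ and $\eta=\infty$. For all $n\ge1$ and $\varepsilon>0$, the following hold.*

1. *For a total order and $N\ge k$, we have $\mathcal R\le k\varepsilon+n^{-1/2}$.*
2. *For the trivial order,*
$$\mathcal R\ge\frac1{16k}\Big(1-\frac N{2^k-1}\Big).$$

### 4.3. Regressions for the correct ordering do not suffice

One might instead fit the usual sequential regressions under every candidate ordering, and require them to be accurate only under a correct ordering. To study this, we replace the oracle by a list of $k$ functions for each linear extension $\sigma$ of $\preceq$. If $\sigma$ is induced by a causal ordering of $\mathcal G$, its list consists of the exact functions $h_S$ of Theorem 3.2 for the total order $\sigma$. The other lists are arbitrary.

**Theorem 4.3.** (No double robustness from the correct ordering alone) *In the model of Section 4.1, suppose that $\preceq$ is not total and that $0\le\eta\le1$. For every $n$, every estimator based on the sample, the $\tilde\pi_i$ and these lists has worst-case mean absolute error at least $\eta/4$.*

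IPW ignores the lists and has error $O(\eta+n^{-1/2})$. For fixed $k$ and $\delta$, it is therefore rate optimal in this problem whenever $\eta\ge n^{-1/2}$. For a total order, by contrast, the single list gives error at most $n^{-1/2}$.

## 5. Discussion

Regression methods under the OPIN assumption do not need linearity. At the population level, Theorem 3.2 can be applied to each jointly valid collection of parent sets, as RRC and MCD are in [10]. What linearity provides is economy: it allows $k$ sets of predictors, where the model of Section 4 requires $2^k-1$. The lower bounds still hold if $N$ counts distinct predictor sets and the total number of requests has any finite bound (see Lemma A.2). Regressing many responses on the same predictors thus does not help.

Partial knowledge of the ordering can remove much of this cost. If the treatments fall into successive stages of sizes $k_1,\dots,k_r$, with unknown order within each stage, then $K=\sum_j(2^{k_j}-1)$.

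Our lower bounds are worst-case statements. They use covariates whose number of values grows with $n$, and they concern regressions on subsets of the observed variables. They do not exclude cheaper methods under smoothness assumptions, or when the parent sets overlap. We have not determined the number of regressions needed in those settings.

## Appendix: Proofs

### A.1. Proofs for Section 3

*Proof of Lemma 3.1.* Choose a causal ordering that extends $\preceq$, and let $j$ be the last element of $U$ in it. Then $j\in\partial U$, and every variable in $L_U$ precedes $A_j$. For $U^\circ\subseteq S\subseteq U\setminus\{j\}$, the law of $L_U$ is therefore the same under $P_S$ and $P_{S\cup\{j\}}$. The terms cancel in pairs. ∎

*Proof of Theorems 3.1 and 3.2.* Apply Lemma 3.1 to each $h_U$, sum over $U\in\mathcal I$, and collect the terms belonging to each $S$. This gives
$$\sum_{S\in\mathcal I}\mathrm E_S[h_S]-\mathrm E[y_\emptyset]-\sum_{S\in\mathcal I\setminus\{[k]\}}\mathrm E_S[y_S]=0.$$
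Since $\mathrm E_{[k]}[y_{[k]}]=\psi$, equation (3.1) follows from (2.2). Theorem 3.1 is the case $k=2$ with the trivial order. ∎

*Proof of Theorem 3.3.* For $d\in\mathbb R^k$, write $d_S=\prod_{i\in S}d_i$ and define
$$\Phi(d)=d_{[k]}Y-\sum_{U\in\mathcal I}h_U\,d_{U^\circ}\prod_{i\in\partial U}(d_i-1)=\sum_S d_SG_S.$$
The last expression is the expansion in monomials, and only ideals $S$ occur in it. We have $\Phi(\tilde D)=V_\emptyset$, and Lemma 3.1 gives $\mathrm E[\Phi(D)]=\psi$. Retaining the monomials that contain a given $U\in\mathcal I$ and comparing with (3.2), we obtain
$$\sum_{S\supseteq U}\tilde D_SG_S=\tilde D_U(V_U-h_U).\tag{A.1}$$

Let $e_i=\tilde\pi_i/\pi_i-1$, so that $D_i=\tilde D_i(1+e_i)$. For an ideal $S$, expand $\prod_{i\in S}(1+e_i)-1$ over the nonempty sets $I\subseteq S$, and group these by $U={\downarrow}I$. We have ${\downarrow}I=U$ exactly when $\partial U\subseteq I\subseteq U$. Hence
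$$D_S-\tilde D_S=\tilde D_S\sum_{U\in\mathcal I:\,U\subseteq S}\omega_U,\qquad \omega_U=\prod_{i\in\partial U}e_i\prod_{i\in U^\circ}(1+e_i).$$
Together with (A.1), this yields
$$\Phi(D)-\Phi(\tilde D)=\sum_{U\in\mathcal I}\omega_U\tilde D_U(V_U-h_U).$$
The factor $\omega_U\tilde D_U=D_{U^\circ}\prod_{i\in\partial U}(D_i-\tilde D_i)$ is $1\{A_U=a_U\}$ times a function of $L_U$. On taking expectations, we may therefore replace $V_U$ by $T_UV_U$. ∎

### A.2. Upper bounds

*Theorem 4.1.* Process the ideals in $\mathcal F$ in order of decreasing size. Given a bound $b_U$ on $|V_U|$, request the regression of $V_U/b_U$ on $(A_U,L_U)$. This is an outcome request. Truncate the answer to $[-1,1]$, evaluate it at $A_U=a_U$, and multiply by $b_U$ to obtain $h_U$.

By induction in (3.2), all $V_S$ are bounded by constants $b_S$ that depend only on $k$ and $\delta$. The requests do not depend on the sample, so $\hat\psi_{\mathcal F}$ has standard deviation at most $b_\emptyset n^{-1/2}$.

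We have $|D_i|\le1/\delta$ and $|D_i-\tilde D_i|\le\eta/\delta^2$. The term for $U$ in (3.3) is thus $O(\varepsilon\eta)$ if $U\in\mathcal F$, and $O(\eta^{|\partial U|})$ otherwise. In the second case, $|\partial U|\ge w_{N+1}$. ∎

*Theorem 4.2(1).* Run the recursion of Theorem 3.2, truncating each answer to $[-1,1]$, and average $y_\emptyset$ over the sample. For a total order, every $y_S$ then lies in $[-1,1]$. Each $P_S$ is absolutely continuous with respect to the observational law, so each of the $k$ terms in (3.1) is at most $\varepsilon$ in absolute value. The standard deviation is at most $n^{-1/2}$. ∎

### A.3. Hiding variables in the covariates

Let $(C,A,Y)$ have a given law on a finite set, where $C=(C_1,\dots,C_k)$, and fix $q\ge2$. Let $(J_i,M_i)$, $i\in[k]$, be uniform on $[m]\times\mathbb Z_q$, independent of each other and of $(C,A,Y)$. Put $L_i=(C_i,J_i,M_i)$, coded as a real number. Denote the resulting law of $X$ by $Q$.

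A *key* is an array $\xi\in\mathbb Z_q^{k\times m}$. It defines
$$H_i=M_i+\xi_{iJ_i},$$
which is a function of $L_i$. Under $Q$, the vector $H$ is uniform and independent of $(C,A,Y,J)$.

Let $\rho(c,a,y,u)\ge0$ be a function, not depending on $m$, whose average over $u\in\mathbb Z_q^k$ is one for every $(c,a,y)$. Let $P^\xi$ have density $\rho(C,A,Y,H)$ with respect to $Q$.

For a set $W$ of variables, put $W_L=\{i:L_i\in W\}$. Let $\rho_W$ be the average of $\rho$ over the coordinates $u_i$ with $i\notin W_L$, and let $P^{\xi,W}$ have density $\rho_W$ with respect to $Q$.

**Lemma A.1.** *Fix $n$, $N$ and $\tau>0$. For all large $m$, there is a coupling of a uniform key $\xi$, a sample $\mathbf X'$ with conditional law $(P^\xi)^n$, and a sample $\mathbf X\sim Q^n$, with the following properties.*

1. *We have $\mathbf X=\mathbf X'$ with probability at least $1-\tau$.*
2. *Suppose that $\rho>0$, and let at most $N$ requests be chosen using $\mathbf X$ and independent randomness. With probability at least $1-\tau$, each of them satisfies, on the support of $Q$,*
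$$\big|\mathrm E_{P^\xi}[g\mid X_W]-\mathrm E_{P^{\xi,W}}[g\mid X_W]\big|\le\tau .$$

*Proof.* Independently of $\xi$, draw $n$ copies of $(C,A,Y,J,H)$. Here $(C,A,Y,J)$ has its law under $Q$, and $H$ has conditional probabilities $\rho/q^k$. Setting $M_i=H_i-\xi_{iJ_i}$ gives $\mathbf X'$.

With probability at least $1-kn^2/m$, the $n$ values of $J_i$ are distinct for each $i$. On this event no entry of the key is used twice, so all the values $M_i$ are independent and uniform given the copies drawn. We then put $\mathbf X=\mathbf X'$. Otherwise we obtain $\mathbf X$ by replacing the values $M_i$ with fresh uniform variables. Hence $\mathbf X\sim Q^n$, and part 1 follows.

For part 2, condition on $\mathbf X$ and the independent randomness. The requests are now fixed, and the unused entries of $\xi$ are independent and uniform. Take a requested function $g$, an index $i$, an element $u\in\mathbb Z_q$, and a value $x$ of everything except $(J_i,M_i)$. Consider
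$$\Delta=\frac1m\sum_{j=1}^m\Big\{g(x,j,u-\xi_{ij})-\frac1q\sum_{r\in\mathbb Z_q}g(x,j,r)\Big\}.$$
At most $n$ summands involve used entries. The others are independent and centred, and each lies in an interval of length two. By Hoeffding's inequality,
$$|\Delta|\le\tau_m:=2n/m+m^{-1/4}$$
except with probability $2e^{-\sqrt m/2}$. There are $O(m^{k-1})$ choices of $(g,i,u,x)$. For large $m$, all these bounds therefore hold together with probability at least $1-\tau$.

On that event, let $v(x,u)$ be any function bounded by $\max\rho$, and let $\bar v(x)$ be its average over $u$. The averages of $g\,v(x,H_i)$ and $g\,\bar v(x)$ over $(J_i,M_i)$ differ by at most $\tau_m\max\rho$. Applying this successively for each $i\notin W_L$ gives
$$\big|\mathrm E_Q[g\rho\mid X_W]-\mathrm E_Q[g\rho_W\mid X_W]\big|\le k\tau_m\max\rho .$$
Also, $\mathrm E_Q[\rho\mid X_W]=\mathrm E_Q[\rho_W\mid X_W]\ge\min\rho$. Dividing by this quantity proves part 2. ∎

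Now consider a finite family of positive functions $\rho_B$, $B\in\mathcal B$, with a common $Q$. We say that $W$ *conceals* $B$ if, for all $m$, all keys and all requests $(g,W)$, the regressions under $P_B^{\xi,W}$ and $Q$ differ by at most the tolerance of the request minus $\varepsilon/2$.

**Lemma A.2.** *Suppose that $Q$ and all $P_B^\xi$ belong to the model, that they admit common working propensity scores, and that $|\psi(P_B^\xi)-\psi(Q)|\ge\gamma$. If every $W$ conceals all but at most one member of $\mathcal B$, then*
$$\mathcal R\ge\frac\gamma2\Big(1-\frac N{|\mathcal B|}\Big).$$
*If every $W$ conceals every member, then $\mathcal R\ge\gamma/2$.*

*Proof.* Take $\tau\le\varepsilon/2$, and take $m$ large enough for Lemma A.1 to apply to every $B$. Under $Q$, let the oracle return exact regressions. Under $P_B^\xi$, let it return the answer for $Q$ whenever that answer is permitted, and the exact regression otherwise.

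Run a procedure under $Q$. At most $N$ members of $\mathcal B$ fail to be concealed by one of its predictor sets. Hence some fixed $B$ is concealed by all of them with probability at least $1-N/|\mathcal B|$.

Couple this run with a run under $P_B^\xi$, using Lemma A.1 and the same internal randomness. With probability at least $1-N/|\mathcal B|-2\tau$, the samples agree and every answer in the first run is permitted under $P_B^\xi$. By induction over the requests, the two runs then coincide and return the same estimate.

On this event the two errors sum to at least $\gamma$. So $2\mathcal R\ge\gamma(1-N/|\mathcal B|-2\tau)$, and we let $\tau\to0$. If every $W$ conceals every member, the term $N/|\mathcal B|$ does not arise. ∎

The term $N/|\mathcal B|$ depends only on the number of distinct predictor sets. The total number of requests affects only the choice of $m$.

### A.4. One perturbation for each antichain

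Let $p(a\mid u)$ be a positive conditional law on $\{-1,1\}$ given $u\in\mathbb Z_q$, and let $\bar p(a)$ be its average over $u$. Under $Q$, let the $A_i$ be i.i.d. with law $\bar p$, independent of $(C,Y)$. Put $\kappa(a,u)=p(a\mid u)/\bar p(a)$, and choose a function $\phi$ with
$$\sum_u p(a\mid u)\,\phi(a,u)=0\qquad\text{for }a=\pm1 .$$

For a nonempty antichain $B$, let $Z_B\in\{-1,1\}$ be a function of $(C,Y)$ with the following properties under $Q$.

- **(Z1)** $Z_B$ has mean zero and is independent of $(C_i)_{i\in{\downarrow}B}$.
- **(Z2)** For every $j\notin{\downarrow}B$, $Z_B$ is a function of $(C_i)_{i\in B\cup\{j\}}$.

For a value $\lambda\ge0$ that makes it positive, define
$$\rho_B=\prod_{i\in B}\kappa(A_i,H_i)\cdot\Big\{1+\lambda Z_B\prod_{i\in B}\phi(A_i,H_i)\Big\}.\tag{A.2}$$
Averaging over $u$ turns $\kappa$ into one and $\kappa\phi$ into zero. Thus $\rho_B$ has average one, as required.

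**Lemma A.3.** *The laws defined by (A.2) have the following properties.*

1. *$P_B^\xi$ factorizes according to a DAG compatible with $\preceq$ in which $L_i$ is the only parent of $A_i$. Its propensity scores are $p(1\mid H_i)$ for $i\in B$, and $\bar p(1)$ otherwise.*
2. *With $\bar\phi=q^{-1}\sum_u\phi(1,u)$,*
$$\psi(P_B^\xi)-\psi(Q)=\lambda\,\mathrm E_Q[YZ_B]\,\bar\phi^{\,|B|}.$$
3. *If $B\ne\partial W_L$, every outcome request $(g,W)$ has the same regression under $P_B^{\xi,W}$ and $Q$.*

*Proof.* Let $S={\downarrow}B$. By (Z1), the marginal density of $(L_S,A_S)$ with respect to $Q$ is $\prod_{i\in B}\kappa(A_i,H_i)$. Given $L_S$, the treatments in $S$ are therefore independent, with the stated propensity scores. Each treatment outside $S$ is independent of all other variables.

List the variables as $L_S,A_S,L_{[k]\setminus S},A_{[k]\setminus S},Y$, respecting $\preceq$ within both groups of treatments. This list extends $\preceq$, because $S$ is an ideal. Give $A_i$ the parent $L_i$, and give every other variable all its predecessors as parents. This proves part 1. The same DAG serves for $Q$.

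In $\psi=\mathrm E[D_{[k]}Y]$, the propensity scores cancel the factors $\kappa$ and $\bar p(1)$. What remains is $\mathrm E_Q[Y\{1+\lambda Z_B\prod_{i\in B}\phi(1,H_i)\}]$, which gives part 2.

For part 3, note that $B\subseteq W_L\subseteq{\downarrow}B$ would imply $B=\partial W_L$. So one of two cases holds.

- **Case (a):** $B\not\subseteq W_L$. Then $(\rho_B)_W=\prod_{i\in B\cap W_L}\kappa(A_i,H_i)$.
- **Case (b):** $B\subseteq W_L\not\subseteq{\downarrow}B$. Then $(\rho_B)_W=\rho_B$, and $Z_B$ is a function of $X_W$ by (Z2).

In both cases, $(\rho_B)_W$ is a function of $X_W$ and $A_I$, where $I=\{i\in W_L:A_i\notin W\}$. For an outcome request, $g$ does not depend on $A_I$. Under $Q$, the vector $A_I$ is independent of all other variables. Thus $g$ and $(\rho_B)_W$ are conditionally independent given $X_W$, and the reweighting leaves the regression unchanged. ∎

### A.5. The lower bound in Theorem 4.1

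Let the $Z_B$ be independent fair signs, one for each nonempty antichain. Put
$$C_j=(Z_B:j\notin{\downarrow}B),\qquad Y=\frac1K\sum_BZ_B .$$
All signs except the one with ${\downarrow}B=[k]$ appear in $C$, and that one is then determined by $Y$. Conditions (Z1) and (Z2) hold, and $\mathrm E_Q[YZ_B]=1/K$.

Take $q=2$ and identify $\mathbb Z_2$ with $\{-1,1\}$. Set
$$t=\frac{\eta}{16k},\qquad p(a\mid u)=\frac{1+t\,ua}2,\qquad \phi(a,u)=\frac u{1+t\,ua}.$$
Then $\bar\phi=-t/(1-t^2)$, and (A.2) becomes
$$\rho_B=\prod_{i\in B}(1+tH_iA_i)+\lambda Z_B\prod_{i\in B}H_i .$$
Any product of at most $k$ factors $1\pm t$ is within $2kt=\eta/8$ of one. Hence $\rho_B\ge1/2$ for $\lambda\le1/4$. All propensity scores are at least $1/4$, and $\tilde\pi_i=1/2$ is permitted for all these laws.

We use the following elementary bound. If two positive weights satisfy $\rho\ge1/2$ and $|\rho-\rho'|\le s$, then the corresponding regressions $r$ and $r'$ of a function $|g|\le1$ satisfy
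$$|r-r'|=\frac{\big|\mathrm E_Q[(g-r')(\rho-\rho')\mid X_W]\big|}{\mathrm E_Q[\rho\mid X_W]}\le4s.\tag{A.3}$$

*The term $\eta^{w_{N+1}}$.* Suppose that $N<K$. Take $\lambda=1/4$, and let $\mathcal B$ consist of the $N+1$ smallest nonempty antichains. We claim that $W$ conceals every $B\ne\partial W_L$.

For outcome requests, this is Lemma A.3(3). For treatment requests, $(\rho_B)_W$ is within $\eta/8$ of a positive function of $X_W$. That function is $1$ in case (a) and $1+\lambda Z_B\prod_{i\in B}H_i$ in case (b). By (A.3), the regression differs from that under $Q$ by at most $\eta/2$, which proves the claim. Lemmas A.2 and A.3 now give
$$\mathcal R\ge\frac1{8K(N+1)}\Big(\frac\eta{16k}\Big)^{w_{N+1}},$$
where $N+1\le K<2^k$ and $w_{N+1}\le k$.

*The term $\varepsilon\eta$.* Take the single antichain $B=\{1\}$ and $\lambda=\varepsilon/8$. If $L_1\notin W$, then $(\rho_B)_W=1$. Otherwise $(\rho_B)_W$ is within $\lambda$ of $1+tH_1A_1$, which leaves outcome regressions unchanged by the argument for Lemma A.3(3). It is also within $\lambda+t$ of one.

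By (A.3), outcome regressions change by at most $\varepsilon/2$, and treatment regressions by at most $\varepsilon/2+\eta/2$. So every $W$ conceals $B$, and
$$\mathcal R\ge\frac{\lambda t}{2K}=\frac{\varepsilon\eta}{256\,kK}.$$

*The term $n^{-1/2}$.* Fix any $B$ and compare $Q$ with the law of density $1+\lambda Z_B$, where $\lambda=1/(4\sqrt n)$. Under both laws the treatments are independent fair signs, independent of everything else, so both belong to the model. Their values of $\psi$ differ by $\lambda/K$.

By (A.3) and $\varepsilon\ge n^{-1/2}$, the exact oracle for $Q$ is valid for both laws. The $\chi^2$-divergence between the two sample laws is $(1+\lambda^2)^n-1<1$, so their total variation distance is below $1/2$. Hence $\mathcal R\ge\lambda/(4K)$.

The maximum of these bounds is at least one third of their sum, which completes the proof. ∎

### A.6. Proof of Theorem 4.2(2)

We replace the $K$ independent signs by $k$ signs, distributed by Shamir's scheme [17]. Take a finite field of characteristic two with distinct nonzero elements $z_1,\dots,z_k$. Let $\chi$ map half of the field to $1$ and the other half to $-1$. For $s=1,\dots,k$, let $F_s$ be independent uniform polynomials of degree at most $s$. Put
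$$C_j=(F_1(z_j),\dots,F_k(z_j)),\qquad Y=\frac1k\sum_{s=1}^k\chi(F_s(0)),\qquad Z_B=\chi(F_{|B|}(0)).$$

The values of $F_s$ at any $s+1$ distinct points are independent and uniform, and they determine $F_s$. Since ${\downarrow}B=B$ for the trivial order, (Z1) and (Z2) follow. The signs with $s<k$ are determined by $C$, and the last sign is then determined by $Y$. Moreover, $\mathrm E_Q[YZ_B]=1/k$.

Take $q=2k$ and $\lambda=1/2$. Set $\phi(-1,\cdot)=0$ and
$$\big(p(1\mid u),\,\phi(1,u)\big)=\begin{cases}(1/2,\,-1)&\text{if }u=0,\\ (1/(4k-2),\,1)&\text{if }u\ne0.\end{cases}$$
Then $\sum_up(a\mid u)\phi(a,u)=0$, $\rho_B>0$, $\bar p(1)=1/(2k)$ and $\bar\phi=1-1/k$. All propensity scores are at least $1/(4k)$. By Lemma A.3(2), for every nonempty $B\subseteq[k]$,
$$\psi(P_B^\xi)-\psi(Q)\ge\frac1{2k}\Big(1-\frac1k\Big)^k\ge\frac1{8k}.$$

Since $\eta=\infty$, treatment requests impose no condition and $\tilde\pi_i=1/2$ is permitted. By Lemma A.3(3), each $W$ conceals every $B\ne W_L$. Lemma A.2 with $|\mathcal B|=2^k-1$ gives the result. ∎

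### A.7. Proof of Theorem 4.3

Label two incomparable treatments $1$ and $2$, and put $t=\eta/2$. Under $Q$, let $(A_1,C_2)$ and $(A_2,C_1)$ be independent pairs of fair signs, each pair having correlation $t$. Let $Y=C_2$. For $i>2$, let $A_i$ be an independent fair sign and let $C_i$ be constant. Use the construction of Section A.3 with $q=2$, identifying $\mathbb Z_2$ with $\{-1,1\}$, and with the two densities
$$\rho=1+H_2C_1,\qquad\rho'=1+H_1C_2 .$$

Under $\rho$, the data can be generated as follows. Draw $L_1$ uniformly and draw $A_1$ as a fair sign. Draw $C_2$ with mean $tA_1$, draw $J_2$ uniformly, and choose $M_2$ so that $H_2=C_1$. Finally, draw $A_2$ with mean $tH_2$, which is a function of $L_2$.

The corresponding DAG has the edges $L_i\to A_i$, $L_1\to L_2$, $A_1\to L_2$ and $L_2\to Y$. Its causal orderings induce exactly those orderings of the treatments that put $1$ before $2$, and $\psi=t$. For each such ordering, the exact function $h_S$ is $C_2$ if $2\in S$, and the constant $t$ otherwise.

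Under $\rho'$, the roles of $(L_1,A_1)$ and $(L_2,A_2)$ are exchanged, while still $Y=C_2$. Now $2$ comes before $1$, and $\psi=0$. For each such ordering, the exact function $h_S$ is $C_2$ if $2\in S$, and zero otherwise.

Both DAGs are compatible with $\preceq$, and none of these functions depends on the key. Supply the first set of lists for the linear extensions with $1$ before $2$, and the second set for the others. Supply also $\tilde\pi_i=1/2$. This information is valid under both densities and for every key, and all propensity scores are at least $1/4$.

By Lemma A.1(1), the two sample laws, averaged over the key, are each within $\tau$ of $Q^n$ in total variation for large $m$. Every estimator therefore has worst-case error at least $(t/2)(1-2\tau)$. Letting $\tau\to0$ gives $\eta/4$. ∎
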